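# Hilbert Curve Projection Distance Escapes the Curse of Dimensionality for Generic Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert curve projection (HCP) distance compares two distributions on $\mathbb R^d$ by sorting their samples along a space-filling curve. The known error bound for its quadratic version is $O(n^{-1/(2d)})$, which suggests that it is harder to estimate than the Wasserstein distance. In this study, we show that the opposite is typical. Fix any boundedly supported distribution and any density on the cube that is bounded above and away from zero, and perturb the latter by a quartic polynomial. Averaged over the perturbation, the error of the squared empirical HCP distance is $O(n^{-1/4-1/d})$ for $d\ge5$, $O(n^{-1/2}\log n)$ for $d=4$, and $O(n^{-1/2})$ for $d=2,3$. No estimator improves these rates in general, apart from the logarithm. For Lipschitz densities, they also hold for the practical algorithm, whose bounding boxes depend on the data. Thus, for generic densities and $d\ge5$, the empirical HCP distance converges polynomially faster than the empirical Wasserstein distance.

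## 1 Introduction

A distance between distributions is useful in learning only if it can be both computed and estimated from samples. The Wasserstein distance is expensive in both respects. The HCP distance of Li, Meng, Xu and Yu [1], which develops the Hilbert discrepancy of Bernton et al. [2], removes the computational difficulty: it sorts two samples along a Hilbert curve and matches equal ranks. However, its convergence bound $O(n^{-1/(2\max\{d,p\})})$ deteriorates with the dimension. This motivated the projected variants in [1].

That bound compares each sample with its own population and then applies the triangle inequality, so it cannot detect cancellation between the two samples. In this study, we ask how accurately the HCP distance can be estimated for a *typical* pair of distributions.

We show that the exponent never falls below $1/4$. The Hilbert curve is rough, and two typical distributions traverse it at different speeds. Their fine oscillations are therefore out of phase, and most of the sampling error cancels. Table 1 summarizes the results.

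**Table 1.** Error of the squared empirical distance, for $p=2$ and $d\ge5$.

| Distance | Pairs of distributions | Error | Source |
|---|---|---|---|
| HCP | all with bounded supports | $\lesssim n^{-1/(2d)}$ | [1] |
| HCP | translates of a regular density | $\gtrsim n^{-1/d}$ | Example 1 |
| Wasserstein | all with bounded densities and supports | $\asymp n^{-2/d}$ | [3], Proposition 1 |
| HCP | generic, in root mean square | $\asymp n^{-1/4-1/d}$ | Theorems 1–3 |

## 2 Related Work and Preliminaries

### 2.1 HCP distance and its empirical versions

Let $d\ge2$ and $\Omega=[0,1]^d$. We use the following standard properties of the Hilbert curve $H:[0,1]\to\Omega$ [4], [5].

- **(H1)** $\|H(s)-H(s')\|_2\le2\sqrt{d+3}\,|s-s'|^{1/d}$.
- **(H2)** $H$ preserves Lebesgue measure. It maps each interval $[j2^{-kd},(j+1)2^{-kd}]$ onto a dyadic cube of side $2^{-k}$, and different intervals onto different cubes.
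- **(H3)** After relabeling the axes, $H([0,\frac12])=\{y\in\Omega:y_1\le\frac12\}$. This holds because the subcubes are visited in Gray code order.

Let $\mathscr P_\infty(\mathbb R^d)$ denote the probability measures with bounded support. For such a measure $\mu$, let $H_\mu$ be $H$ rescaled to the bounding box of its support. Put $G_\mu(s)=\mu(H_\mu([0,s]))$, let $S_\mu$ be the generalized inverse of $G_\mu$, and set $Q_\mu=H_\mu\circ S_\mu$. The map $Q_\mu$ pushes the uniform distribution to $\mu$ [1, Lemma 1]. For a positive integer $p$, the HCP distance is given by
$$T_p(\mu,\nu):=\mathrm{HCP}_p^p(\mu,\nu)=\int_0^1\|Q_\mu(t)-Q_\nu(t)\|_p^p\,dt .$$

Take independent i.i.d. samples of size $n\ge2$ from $\mu$ and $\nu$. There are two estimators of the form $\frac1n\sum_i\|x_{(i)}-y_{(i)}\|_p^p$.

- The *modified* estimator $\overline T_{p,n}$ sorts along the population curves $H_\mu$ and $H_\nu$.
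- The *practical* estimator $\widehat T_{p,n}$, from Algorithm 1 of [1], sorts each sample by the level-$k$ dyadic cells of its own bounding box, taken in Hilbert order. Ties are broken arbitrarily.

With $U_{(i)}$ and $V_{(i)}$ the order statistics of two independent uniform samples on $[0,1]$, we have, in distribution,
$$\overline T_{p,n}=\frac1n\sum_{i=1}^n\|Q_\mu(U_{(i)})-Q_\nu(V_{(i)})\|_p^p.\tag{1}$$

### 2.2 Convergence of empirical transport distances

The general rate in [1] concerns the modified estimator. With sample bounding boxes, a rate is proved there only for finitely supported measures. Zhang, Wang and Zhang [6] study a median-split analogue and obtain an exponent of at most $1/(2d)$.

For the Wasserstein distance, the triangle inequality is known to be wasteful when $\mu\ne\nu$. Chizat et al. [3] and Manole and Niles-Weed [7] obtain the rate $n^{-2/d}$ for smooth costs when $d\ge5$. Kato and Wang [8] determine, up to logarithms, how the minimax rate depends on the separation of the two measures. Hundrieser, Staudt and Munk [9] obtain faster rates when one measure has low intrinsic dimension. These results rest on optimality and duality, which are unavailable for the Hilbert coupling. For full-dimensional measures, their exponents tend to zero as $d$ grows.

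### 2.3 Generic perturbations

Our notion of genericity follows the finite-dimensional probes of Hunt, Sauer and Yorke [10]. Gaining regularity by averaging over a transversal family is the idea behind projection theorems of Marstrand type; see Peres and Schlag [11]. We apply this idea to Hilbert quantile functions and prove the required estimates directly.

## 3 Main Results

### 3.1 Generic distributions and the cancellation property

We call a density $g$ on $\Omega$ *regular* if it is bounded above and away from zero. No smoothness is required. Let $\mathcal P$ be the space of polynomials of degree at most four with zero integral over $\Omega$, equipped with a fixed Euclidean norm $|\cdot|$.

**Definition 1 (Quartic perturbations).** For a regular density $g$, let $\mathcal U_g=\{P\in\mathcal P:\inf_\Omega(g+P)>0\}$, an open neighborhood of $0$. For $P\in\mathcal U_g$, let $\nu_P$ have density $g+P$. We fix a closed ball $\Theta\subset\mathcal U_g$ of any positive radius and write $\mathbb E_\Theta$ for the uniform average over $P\in\Theta$.

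The intuition for our rate is as follows. Sampling displaces the normalized ranks by about $h=n^{-1/2}$. On a window of length $h$, each quantile function oscillates by about $h^{1/d}$. Hence each of the $1/h$ windows contributes an error of order $h^{1+2/d}$ to $\int\langle Q_\mu,Q_\nu\rangle$. If these errors share a sign, their total is $n^{-1/d}$. If they are uncorrelated, it is $n^{-1/4-1/d}$. Lemma 2 in the Appendix shows that quartic perturbations produce enough decorrelation at every scale.

### 3.2 Statistical convergence of the modified estimator

Define
$$\rho_n=\begin{cases}n^{-1/2},&d=2,3,\\ n^{-1/2}\log n,&d=4,\\ n^{-1/4-1/d},&d\ge5.\end{cases}$$

**Theorem 1.** *Let $\mu\in\mathscr P_\infty(\mathbb R^d)$ and let $g$ be regular. For samples from $\mu$ and $\nu_P$, and every integer $p\ge2$,*
$$\Big(\mathbb E_\Theta\,\mathbb E\big|\overline T_{p,n}-T_p(\mu,\nu_P)\big|^2\Big)^{1/2}\lesssim\rho_n .$$
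*For $p=1$, the left side is $O(n^{-1/4})$. The constants depend only on $d,p,g,\Theta$ and $\sup_{x\in\operatorname{supp}\mu}\|x\|_2$.*

Only one of the two distributions needs to be generic. For individual pairs, we obtain the following corollary.

**Corollary 1.1.** *Let $p\ge2$. For almost every $P\in\mathcal U_g$, there is a set of sample sizes of natural density one along which*
$$\mathbb E\big|\overline T_{p,n}^{1/p}-\mathrm{HCP}_p(\mu,\nu_P)\big|=O(\rho_n\log n).$$

### 3.3 Statistical convergence of the practical estimator

Using the sample bounding box moves every dyadic wall, and a point that crosses a wall can jump far in rank. Nevertheless, the rate is unchanged.

**Theorem 2.** *Suppose that $\mu$ has a regular Lipschitz density on $\Omega$, that $g$ is regular and Lipschitz, and that $k\ge\frac12\log_2n$. Then Theorem 1 and Corollary 1.1 hold for $\widehat T_{p,n}$, with constants depending also on the bounds and the Lipschitz constant of the density of $\mu$.*

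**Computational cost.** With $k=\lceil\frac12\log_2n\rceil$, the estimator takes $O(dn\log n)$ time [1]. The improved rate therefore requires no change to the algorithm.

## 4 Optimality of the Convergence Rate

### 4.1 A lower bound for all estimators

The exponent $1/4+1/d$ reflects the roughness of the population distance itself. It persists even when the distributions are known up to finitely many parameters.

**Theorem 3.** *Let $g$ be regular, and let $P,P'$ be independent and uniform on $\Theta$. Every estimator $\widetilde T$ based on $n$ observations from each of $\nu_P$ and $\nu_{P'}$, even one that uses $g$ and $\Theta$, satisfies*
$$\Big(\mathbb E\big|\widetilde T-T_2(\nu_P,\nu_{P'})\big|^2\Big)^{1/2}\gtrsim n^{-1/2}+n^{-1/4-1/d},$$
*where the expectation is over both the parameters and the samples.*

Theorem 1 is uniform over $\mu$ supported in $\Omega$. Hence $\overline T_{2,n}$ attains this bound for $d\ne4$, and attains it up to a logarithm for $d=4$. When $g$ is Lipschitz, so does $\widehat T_{2,n}$.

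Genericity cannot be replaced by separation of the two measures, as the next example shows.

**Example 1.** Let $\nu$ have a regular density, and let $\mu$ be any translate of $\nu$. Then $\mathbb E\overline T_{2,n}-T_2(\mu,\nu)\gtrsim n^{-1/d}$.

### 4.2 Comparison with the Wasserstein distance

The empirical Wasserstein distance gains nothing from genericity. Lower bounds of order $n^{-2/d}$ appear in [7]. The usual duality-gap argument gives the version needed here.

**Proposition 1.** *If $\mu,\nu\in\mathscr P_\infty(\mathbb R^d)$ have bounded densities, then their empirical measures satisfy*
$$\mathbb E\,\mathrm W_2^2(\mu_n,\nu_n)-\mathrm W_2^2(\mu,\nu)\ge c(\mu,\nu)\,n^{-2/d},\qquad c(\mu,\nu)>0.$$

The inequality $1/4+1/d>2/d$ holds exactly when $d>4$. Thus Hilbert sorting generically estimates its population value faster than optimal matching does in every dimension $d\ge5$.

All proofs are in the Appendix.

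## 5 Conclusion

In this work, we determined the typical convergence rate of the empirical HCP distance. Its exponent is at least $1/4$ in every dimension. For the quadratic cost, the exponent is optimal and is attained by the existing sorting algorithm.

**Limitations and future work.** Our constants depend on $d$ and may grow exponentially, so we make no claim about small samples in high dimension. The sharp bounds are averages over the perturbation, and Corollary 1.1 omits a set of sample sizes of density zero. We have not determined the logarithmic factor at $d=4$ or proved lower bounds for $p\ne2$. Median-split curves and the projected variants of [1] also remain to be studied.

## Appendix: The Proofs of Theorems and Corollaries

### A.1 Preliminaries

Throughout, $h=n^{-1/2}$ and $a=1/\max\{d,3\}$. For $P\in\mathcal P$, put $\Phi_s(P)=\int_0^sP(H(\sigma))\,d\sigma$. We write $G_P,S_P,Q_P$ for the functions associated with $\nu_P$. By (H2),
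$$G_P(s)=\int_0^s(g+P)(H(\sigma))\,d\sigma=G_0(s)+\Phi_s(P).$$
The first lemma shows that two nearby values of $G_P$ can be moved independently.

**Lemma 1.** *There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $0<s<s'<1$, $m=\min\{s,1-s'\}$ and $s'-s\le c_0m$. Then there exist $P_1,P_2\in\mathcal P$ with*
$$\Phi_s(P_1)=\Phi_{s'}(P_2)=1,\qquad\Phi_{s'}(P_1)=\Phi_s(P_2)=0,\qquad|P_1|,|P_2|\lesssim\frac{m^{-2/d}}{s'-s}.$$

*Proof.* Since $\Phi_1=0$, reversing time and reflecting $y_1$ lets us assume $s\le\frac12$. Put $x=H(s)$, so that $x_1\le\frac12$. Let $L_1P$ and $L_2P$ be the averages of $P\circ H$ over $[0,s]$ and $[s,s']$. Set $R(y)=\|y-x\|_2^2$ and
$$A=1-3y_1^2,\qquad B=(1-3\lambda y_1^2)R,\qquad\lambda=\frac{\int_\Omega R}{\int_\Omega3y_1^2R}.$$
We have $\int_\Omega(3y_1^2-1)R=\frac4{15}-\frac{x_1}2>0$, so $0<\lambda<1$. Thus $A$ and $B$ lie in $\mathcal P$ and have bounded norms. On $\{y_1\le\frac12\}$, they satisfy $\frac14\le A\le1$ and $B\ge R/4$.

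If $\sigma$ is uniform on $[0,s]$, then $H(\sigma)$ has density at most $1/s$. Hence $L_1R\gtrsim s^{2/d}$. By (H3), it follows that $L_1B\gtrsim s^{2/d}$ and $|L_1A|\le1$. By (H1), we have $|L_2B|\lesssim(c_0s)^{2/d}$, and $L_2A\ge\frac18$ when $c_0$ is small. Therefore, for small $c_0$,
$$L_1B\cdot L_2A-L_1A\cdot L_2B\gtrsim s^{2/d}.$$
Any prescribed value $z\in\mathbb R^2$ of $(L_1,L_2)$ is thus attained by a combination of $A$ and $B$ of norm $\lesssim s^{-2/d}\|z\|_2$. Take $z=(\frac1s,-\frac1{s'-s})$ for $P_1$ and $z=(0,\frac1{s'-s})$ for $P_2$. ∎

Fix $w\in C_c^\infty(\mathcal U_g)$ with $0\le w\le1$ and $w=1$ on $\Theta$. Choose $M$ such that $M^{-1}\le g+P\le M$ for all $P\in\operatorname{supp}w$. For these $P$, the map $G_P$ is $M$-bi-Lipschitz.

Choose a power of two $K\ge M^2/c_0$. For each $j\ge1$, divide $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$ into $K$ equal intervals, which we call *blocks*. The blocks partition $(0,1)$. On a block of length $\delta$,
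$$K\delta\le\min\{t,1-t\}\le2K\delta.\tag{2}$$
The sum of $\delta^\varepsilon$ over all blocks is finite for every $\varepsilon>0$.

For a block $J$, let $\mathcal D_\ell(J)$ be its dyadic subintervals of length $\ell$. Let $\chi_I$ be the Haar function that equals $1$ on the left half of $I$ and $-1$ on the right half. Given a $1$-Lipschitz function $\psi:\Omega\to[-1,1]$, put
$$v_P=\psi\circ Q_P,\qquad c_I(P)=\frac1{|I|}\int v_P\chi_I .$$

**Lemma 2.** *For every block $J$ of length $\delta$, every dyadic $\ell\le\delta$, and all real numbers $z_I$,*
$$\mathbb E_\Theta\Big|\sum_{I\in\mathcal D_\ell(J)}z_Ic_I(P)\Big|^2\lesssim\delta^{-1/3}(\ell/\delta)^{2a}\sum_Iz_I^2 .$$

*Proof.* It suffices to bound the absolute row sums of the symmetric matrix $\Gamma_{II'}=\int c_Ic_{I'}w\,dP$. By (H1), $|c_I|\lesssim\ell^{1/d}$, so $|\Gamma_{II'}|\lesssim\ell^{2/d}$.

Suppose that $I$ lies to the left of $I'$ with a gap $r=j\ell$, where $j\ge1$. Since Haar functions have mean zero,
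$$c_Ic_{I'}=-\frac1{2\ell^2}\iint\big(v_P(t)-v_P(t')\big)^2\chi_I(t)\chi_{I'}(t')\,dt\,dt'.$$
Substituting $t=G_P(s)$ and $t'=G_P(s')$ gives
$$\Gamma_{II'}=-\frac1{2\ell^2}\iint\big(\psi(H(s))-\psi(H(s'))\big)^2\Lambda(s,s')\,ds\,ds',$$
where
$$\Lambda(s,s')=\int\chi_I(G_P(s))\,\chi_{I'}(G_P(s'))\,W(P)\,dP$$
and $W(P)=w(P)\cdot(g+P)(H(s))\cdot(g+P)(H(s'))$. The second derivatives of $W$ in $P$ are bounded uniformly in $(s,s')$.

If $\Lambda(s,s')\ne0$, then $(G_P(s),G_P(s'))\in I\times I'$ for some $P\in\operatorname{supp}w$. In that case $s'-s\asymp r$, $s'-s\le M\delta$, and $\min\{s,1-s'\}\ge K\delta/M$. Lemma 1 therefore supplies $P_1,P_2$ of norm $\lesssim\delta^{-2/d}/r$.

Moving $P$ along $P_1$ changes $G_P(s)$ at unit speed and fixes $G_P(s')$, and $P_2$ does the reverse. Let $\Psi_I$ be the primitive of $\chi_I$ supported on $\overline I$, so that $0\le\Psi_I\le\ell$. Two integrations by parts give
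$$\Lambda(s,s')=\int\Psi_I(G_P(s))\,\Psi_{I'}(G_P(s'))\,\partial_{P_1}\partial_{P_2}W(P)\,dP .$$
For each $P\in\operatorname{supp}w$, we have $\int\Psi_I(G_P(s))\,ds\lesssim\ell^2$. Consequently,
$$|\Gamma_{II'}|\lesssim\ell^{-2}\cdot r^{2/d}\cdot\delta^{-4/d}r^{-2}\cdot\ell^4=\ell^{2/d}\delta^{-4/d}j^{2/d-2}.$$
Each absolute row sum is thus at most a constant times
$$\ell^{2/d}\sum_{1\le j\le\delta/\ell}\min\{1,\delta^{-4/d}j^{2/d-2}\}.$$
For $d\ge3$, this is
$$\lesssim\ell^{2/d}\delta^{-2/(d-1)}=(\ell/\delta)^{2/d}\delta^{-2/(d(d-1))}\le(\ell/\delta)^{2a}\delta^{-1/3}.$$
For $d=2$, the inequality $\min\{1,x\}\le x^{2/3}$ gives the bound $\ell\,\delta^{-4/3}(\delta/\ell)^{1/3}=(\ell/\delta)^{2/3}\delta^{-1/3}$. ∎

We next control the sampling noise. Let $b\in\{0,a\}$, and let $u:[0,1]\to[-1,1]$ be measurable. If $b=a$, assume also that $|u(t)-u(t')|\le|S(t)-S(t')|^a$ for some nondecreasing $S:[0,1]\to[0,1]$. Define the random signed measure
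$$\eta(E)=\frac1n\sum_{i=1}^nu(U_{(i)})\mathbf 1_E(V_{(i)})-\int_Eu(t)\,dt,$$
which does not depend on $P$.

**Lemma 3.** *For every block $J$ of length $\delta$ and every dyadic $\ell\le\delta$,*
$$\Big(\sum_{I\in\mathcal D_\ell(J)}\mathbb E\,\eta(I)^2\Big)^{1/2}\lesssim h\sqrt\delta+\Big(\frac\delta\ell\Big)^{1/2}\Big(\frac{\ell+h}\delta\Big)^b\min\{h\sqrt\delta,\ell\}.$$

*Proof.* We always have $\mathbb E\,\eta(I)^2\lesssim\ell^2+\ell/n$, which settles the case $\ell<1/n$.

Let $\ell\ge1/n$, and let $u_I$ be the value of $u$ at the left endpoint of $I$. Then
$$\eta(I)=\Big[\frac1n\sum_i(u(U_i)-u_I)\mathbf 1_I(U_i)-\int_I(u-u_I)\Big]+u_I\Big[\frac1n\sum_i\mathbf 1_I(V_i)-\ell\Big]+r_I,$$
where
$$r_I=\frac1n\sum_i\big(u(U_{(i)})-u_I\big)\big(\mathbf 1_I(V_{(i)})-\mathbf 1_I(U_{(i)})\big).$$
The two brackets are centered with variance $O(\ell/n)$. They account for the term $h\sqrt\delta$.

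Put $N_I=\frac1n\sum_i|\mathbf 1_I(V_{(i)})-\mathbf 1_I(U_{(i)})|$, and let $F^U,F^V$ be the empirical distribution functions. Because both lists are sorted, $N_I$ is almost surely at most the sum of $|F^U-F^V|$ over the two endpoints of $I$. It is also at most the sum of the two empirical masses of $I$. Binomial fourth moments, (2), and $n\delta\ge n\ell\ge1$ give
$$(\mathbb EN_I^4)^{1/4}\lesssim\min\{h\sqrt\delta,\ell\}.$$
Since $|r_I|\le2N_I$, this proves the case $b=0$.

Now let $b=a$ and $\Delta=\max_i|U_{(i)}-V_{(i)}|$. The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that $\Pr(\sup_t|F^U(t)-t|>x)\le2e^{-2nx^2}$. Hence every moment of $\Delta/h$ is bounded uniformly in $n$.

Let $\sigma_I(y)$ be the increment of $S$ over the closed $y$-neighborhood of $I$ in $[0,1]$. Counting overlaps gives $\sum_I\sigma_I(y)\lesssim1+y/\ell$. The deterministic numbers $M_I=\sum_{j\ge0}4^{-j}\sigma_I(2^jh)$ therefore satisfy
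$$\sum_IM_I\lesssim1+h/\ell,\qquad\sigma_I(\Delta)\le4(1+\Delta/h)^2M_I .$$
In every nonzero term of $r_I$, the point $U_{(i)}$ is within $\Delta$ of $I$. Thus $|r_I|\le\sigma_I(\Delta)^bN_I$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\,r_I^2\lesssim M_I^{2b}\min\{h\sqrt\delta,\ell\}^2.$$
Finally, $2b\le1$, so concavity gives $\sum_IM_I^{2b}\lesssim(\delta/\ell)((\ell+h)/\delta)^{2b}$. ∎

### A.2 The proofs of the upper bounds

**Proof of Theorem 1.** Write $\|Z\|=(\mathbb E_\Theta\mathbb EZ^2)^{1/2}$. We first consider a product cost, whose error is
$$Z=\frac1n\sum_iu(U_{(i)})v_P(V_{(i)})-\int_0^1uv_P=\int v_P\,d\eta .$$
We claim that
$$\|Z\|\lesssim\kappa_b:=h\sum_{j\ge0:\ 2^{-j}\ge h}2^{j(1/2-a-b)}.\tag{3}$$
Note that $\kappa_a\asymp\rho_n$, that $\kappa_0\asymp n^{-1/4-a/2}$, and that $\kappa_b\gtrsim h+h^{1/2+a+b}$.

On a block $J$ of length $\delta$, the function $v_P$ is its mean plus the uniformly convergent series $\sum_\ell\sum_{I\in\mathcal D_\ell(J)}c_I\chi_I$. By Lemma 3 with $b=0$ and $\ell=\delta$, the mean contributes $O(h\sqrt\delta)$ to $\|Z\|$.

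For the terms of length $\ell$, apply Lemma 2 conditionally on $\eta$, with $z_I=\int\chi_I\,d\eta$. Then apply Lemma 3 at length $\ell/2$. These terms contribute at most a constant times
$$\delta^{1/3}h\Big(\frac\ell\delta\Big)^a+\delta^{-1/6}\Big(\frac\ell\delta\Big)^{a-1/2}\Big(\frac{\ell+h}\delta\Big)^b\min\{h\sqrt\delta,\ell\}.$$
We sum this over dyadic $\ell\le\delta$.

- The first term sums to $O(\delta^{1/3}h)$.
- For $\ell\ge h$, the second term is $\lesssim\delta^{1/3}h(\ell/\delta)^{a+b-1/2}$, with $h\le\ell/\delta\le1$. Its sum is $O(\delta^{1/3}\kappa_b)$.
- For $\ell<h$, the second term is $\lesssim\delta^{1/3-a-b}h^b\ell^{a-1/2}\min\{h\sqrt\delta,\ell\}$. This decays geometrically on both sides of $\ell=h\sqrt\delta$. Its sum is $\lesssim\delta^{7/12-a/2-b}h^{1/2+a+b}\lesssim\delta^{1/12}\kappa_b$, because $a,b\le\frac13$.

Summing over the blocks proves (3).

It remains to expand the cost $\sum_j|x_j-y_j|^p$ into products. Choose $L$ such that all coordinate differences lie in $[-L,L]$. Extend $|z|^p$ from this interval to an even $4L$-periodic function that is smooth away from $4L\mathbb Z$. With $\omega_q=\pi q/(2L)$, we obtain
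$$|x_j-y_j|^p=\sum_{q\ge0}\alpha_q\big(\cos\omega_qx_j\cos\omega_qy_j+\sin\omega_qx_j\sin\omega_qy_j\big).$$
The coefficients $\alpha_q$ decay faster than any power when $p$ is even, and they are $O(q^{-p-1})$ when $p$ is odd.

Insert this series into (1). The term $q=0$ has no error. For $q\ge1$, each factor is bounded and $O(q)$-Lipschitz. By (H1), the $x$-factor composed with $Q_\mu$ is $O(q)$ times an admissible function $u$ with $b=a$ and $S=S_\mu$.

For $p\ge2$, (3) bounds the total error by a constant times $\rho_n\sum_qq^2|\alpha_q|\lesssim\rho_n$. For $p=1$, we use $b=0$ and obtain
$$\sum_{q\ge1}q^{-2}\min\{1,q\kappa_0\}\lesssim\kappa_0\log n\lesssim n^{-1/4}.\qquad∎$$

**Proof of Corollary 1.1.** Let $R_n(P)$ be the mean squared error of $\overline T_{p,n}$. By Theorem 1, the series $\sum_{n\ge2}R_n(P)/(n\rho_n^2\log^2n)$ has a finite average over $\Theta$, so it converges for almost every $P\in\Theta$.

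For such $P$, the integers $n$ with $R_n(P)>\rho_n^2\log^2n$ have summable reciprocals, and hence density zero. Countably many balls cover $\mathcal U_g$. Finally, apply $|x-y|\le y^{1-p}|x^p-y^p|$ with $y=\mathrm{HCP}_p(\mu,\nu_P)$, which vanishes for at most one $P$. ∎

**Proof of Theorem 2.** Fix $P\in\Theta$ and put $T=T_p(\mu,\nu_P)$. It suffices to show, uniformly in $P$ and for $n\ge4d$, that
$$\mathbb E(\widehat T_{p,n}-T)^2\lesssim\mathbb E(\overline T_{p,n}-T)^2+1/n.\tag{4}$$
For two lists $\xi,\zeta\in\Omega^n$, let $C(\xi,\zeta)$ be the average cost of matching them in the order of their first preimages under $H$. The function $F=(C-T)^2$ is bounded and symmetric within each list.

*Step 1: rescaling.* Let $A$ be the increasing coordinatewise affine map from $\Omega$ onto the bounding box of the first sample. Put $\xi_i=A^{-1}x_i$ and $\varepsilon=\sup_{z\in\Omega}\|Az-z\|_2$. Define $\zeta$ and $\varepsilon'$ in the same way from the second sample. The densities are bounded below, so $\mathbb E(\varepsilon^2+\varepsilon'^2)\lesssim n^{-2}$.

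Almost surely, each rescaled point lies in exactly one level-$k$ cube. The $i$-th point in the algorithm's order and the $i$-th point in the exact order then lie in the same cube. Hence
$$|\widehat T_{p,n}-C(\xi,\zeta)|\lesssim\varepsilon+\varepsilon'+2^{-k},$$
and it remains to bound $\mathbb EF(\xi,\zeta)$.

*Step 2: restoring the densities.* In each sample, condition on the indices and positions of the at most $2d$ points that attain a coordinate minimum or maximum. Let $f$ be the density of $\mu$. The remaining $\xi_i$ are i.i.d. with density $\tilde f=(f\circ A)/\int_\Omega f\circ A$, and $\|\tilde f-f\|_\infty\lesssim\varepsilon$. The same holds for $\zeta$.

Let $\tilde\pi$ be the joint density of the remaining points of both lists, and let $\pi$ be the corresponding product of the original densities. Squared Hellinger distance is subadditive over products, so
$$\int(\sqrt{\tilde\pi}-\sqrt\pi)^2\lesssim n(\varepsilon^2+\varepsilon'^2).$$
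Since $\tilde\pi\le2\pi+2(\sqrt{\tilde\pi}-\sqrt\pi)^2$, replacing $\tilde\pi$ by $\pi$ costs a factor of two and an additive term of expectation $O(1/n)$.

*Step 3: removing the extreme points.* The first list now consists of $m\le2d$ fixed points and $n-m$ independent points from $\mu$. Parametrize each point by $t=G_\mu(s)$, where $s$ is its first preimage. The independent points are then uniform on $[0,1]$.

Enclose the $j$-th fixed point in an interval $I_j\subset[0,1]$ of length $h$, and replace it by an independent uniform point of $I_j$. This changes only those entries of the sorted list that lie in $I_j$. Thus $C$ changes by $O(h)$ in $L^2$.

The new list is a uniform i.i.d. sample conditioned on $U_j\in I_j$ for all $j\le m$. Let $N_j$ be the number of sample points in $I_j$. By symmetry,
$$\mathbb E[F\mid U_j\in I_j,\ j\le m]\le\frac{\mathbb E[FN_1\cdots N_m]}{h^m\,n(n-1)\cdots(n-m+1)}\lesssim\mathbb EF+n^d\Pr\big(\max_jN_j>2\sqrt n\big).$$
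By Chernoff's bound, the last probability is at most $2de^{-\sqrt n/3}$. These estimates hold for any fixed second list. Repeating them for the second list proves (4). ∎

### A.3 The proofs of the lower bounds

We need an averaged converse to (H1).

**Lemma 4.** *Let $s,s'$ be random points of $[0,1]$, where $s$ has density at most $M$. If $\tau>0$ and $\Pr(|s-s'|\ge\tau)\ge\beta>0$, then*
$$\mathbb E\|H(s)-H(s')\|_2^2\ge c(d,M,\beta)\,\tau^{2/d}.$$

*Proof.* Let $k$ be the least integer with $2^{-kd}<\tau$, so that $2^{-k}\ge\tau^{1/d}/2$. Put $\gamma=\beta/(4dM)$. The point $H(s)$ lies within $\gamma2^{-k}$ of the boundary of its level-$k$ cube with probability at most $2d\gamma M=\beta/2$. When $|s-s'|\ge\tau$, (H2) shows that $H(s')$ lies outside the interior of that cube. Hence $\|H(s)-H(s')\|_2\ge\gamma2^{-k}$ with probability at least $\beta/2$. ∎

**Proof of Theorem 3.** Let $e(y)=\frac12-y_1$, which belongs to $\mathcal P$. By (H3), $\Phi_{1/2}(e)=\frac18$, and hence $\Phi_s(e)\ge\frac1{16}$ on $[\frac38,\frac58]$. Let $\Theta'$ be the ball concentric with $\Theta$ of half the radius. Choose $\tau_0\in(0,1)$ such that $\Theta'+\tau_0e\subset\Theta$. For $0<\tau\le\tau_0$ and $P\in\Theta'$, put
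$$D_P=Q_{P+\tau e}-Q_P\in L^2([0,1];\mathbb R^d).$$

*Step 1: the increments are large.* Let $t$ be uniform, $s=S_P(t)$ and $s'=S_{P+\tau e}(t)$. Then
$$G_{P+\tau e}(s)-G_{P+\tau e}(s')=\tau\Phi_s(e).$$
It follows that $s-s'\ge\tau/(16M)$ whenever $s\in[\frac38,\frac58]$, an event of probability at least $1/(4M)$. Lemma 4 gives $\|D_P\|_{L^2}^2\gtrsim\tau^{2/d}$.

*Step 2: the increments cannot be too orthogonal.* Let $\Pi$ be the orthogonal projection onto step functions with $N$ equal steps. The functions $D_P$ are uniformly $1/d$-Hölder, so $\|D_P-\Pi D_P\|_{L^2}\lesssim N^{-1/d}$. Taking $N=\lceil C_1/\tau\rceil$ with $C_1$ large gives $\|\Pi D_P\|_{L^2}^2\gtrsim\tau^{2/d}$.

Let $P,P'$ be independent and uniform on $\Theta'$, and put $\Sigma=\mathbb E[D_P\otimes D_P]$. Since $\Pi$ has rank $dN$,
$$\mathbb E\langle D_P,D_{P'}\rangle^2=\|\Sigma\|_{\rm HS}^2\ge\|\Pi\Sigma\Pi\|_{\rm HS}^2\ge\frac{(\operatorname{tr}\Pi\Sigma\Pi)^2}{dN}\gtrsim\tau^{1+4/d}.\tag{5}$$

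*Step 3: the population distance is rough.* Write $T(P,P')=T_2(\nu_P,\nu_{P'})$, and define
$$\omega(\tau)^2=\iint_{P,\,P+\tau e,\,P'\in\Theta}|T(P+\tau e,P')-T(P,P')|^2\,dP\,dP'.$$
Expanding the squares gives
$$T(P+\tau e,P'+\tau e)-T(P,P'+\tau e)-T(P+\tau e,P')+T(P,P')=-2\langle D_P,D_{P'}\rangle.$$
By (5), $\omega(\tau)\gtrsim\tau^{1/2+2/d}$ for $\tau\le\tau_0$. Since $\Theta$ is convex, telescoping gives $\omega(j\tau)\le j\omega(\tau)$. Taking $j=\lfloor\tau_0/\tau\rfloor$ shows that $\omega(\tau)\gtrsim\tau$ as well.

*Step 4: Le Cam's two-point argument.* Take $\tau=cn^{-1/2}$. The squared Hellinger distance between $\nu_P^{\otimes n}$ and $\nu_{P+\tau e}^{\otimes n}$ is $O(n\tau^2)$, so their total variation distance is at most $\frac12$ when $c$ is small. The mean squared errors of $\widetilde T$ at $(P,P')$ and at $(P+\tau e,P')$ therefore sum to at least
$$\tfrac14|T(P+\tau e,P')-T(P,P')|^2.$$
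Integrating shows that the average mean squared error is $\gtrsim\omega(\tau)^2\gtrsim n^{-1}+n^{-1/2-2/d}$. ∎

**Proof of Example 1.** The difference $Q_\mu-Q_\nu$ is constant. By (1), the bias therefore equals $\mathbb E\|Q_\nu(U_{(i)})-Q_\nu(V_{(i)})\|_2^2$, where $i$ is an independent uniform index. The variable $U_{(i)}$ is then uniform, so $S_\nu(U_{(i)})$ has a bounded density.

For each fixed $i\in[n/4,3n/4]$, the variable $V_{(i)}$ is independent of $U_{(i)}$ and has a beta density bounded by $O(\sqrt n)$. Hence $|U_{(i)}-V_{(i)}|\gtrsim n^{-1/2}$ with probability bounded below. Since $S_\nu$ is bi-Lipschitz, Lemma 4 gives the claim. ∎

**Proof of Proposition 1.** By Brenier's theorem [13], there is a convex Lipschitz function $\varphi$ on $\mathbb R^d$ whose gradient transports $\mu$ optimally to $\nu$. Let $\varphi^*$ be its convex conjugate, and put $B(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0$. Then
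$$\|x-y\|_2^2=\big(\|x\|_2^2-2\varphi(x)\big)+\big(\|y\|_2^2-2\varphi^*(y)\big)+2B(x,y).$$
The expectations of the first two terms sum to $\mathrm W_2^2(\mu,\nu)$. The bias is therefore at least $2\,\mathbb E\min_jB(x_1,y_j)$.

By Alexandrov's theorem [13], $\varphi$ has a second-order expansion at almost every $x$. Since $\varphi$ is also Lipschitz, for such $x$ there is a finite $L(x)\ge1$ with
$$\varphi(x+z)\le\varphi(x)+\langle\nabla\varphi(x),z\rangle+\tfrac12L(x)\|z\|_2^2\quad\text{for all }z.$$
Taking conjugates gives $2B(x,y)\ge\|y-\nabla\varphi(x)\|_2^2/L(x)$. As $\nu$ has a bounded density, a union bound gives $\mathbb E\min_j\|y_j-z\|_2^2\gtrsim n^{-2/d}$ uniformly in $z$. The bias is thus $\gtrsim n^{-2/d}\int L^{-1}d\mu$, and this integral is positive. ∎
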